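# Existence and size of single-level reformulations of polynomial mixed integer bilevel programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact single-level reformulations of mixed integer bilevel programming problems (MIBLPP) with rational polynomial data. If the lower-level integer variables are bounded, it suffices to add quadratic constraints whose number does not depend on the number of lower-level integer points. No convexity or constraint qualification is needed, but the auxiliary integer variables are unbounded. Global minimizers are preserved, and a feasible point is a local minimizer exactly when all its lifts are. For fixed degree the construction takes polynomial time if the number of continuous lower-level variables is fixed, or if the lower level is a convex quadratic program in them with matrices independent of the upper-level variables. Boundedness can be replaced by restricted inf-compactness at the price of one real coefficient. Without such a condition no reformulation need exist, and the projections of bilevel feasible sets are exactly the effectively analytic sets. The method also characterizes the sets representable by mixed integer polynomial constraints.

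*Keywords:* Mixed integer bilevel program; Mixed integer nonlinear program; Representability; Diophantine set

## 1. Introduction

We study the mixed integer bilevel programming problem (MIBLPP)

$$\min_{x,y,z}\ F(x,y,z)\quad\text{s.t.}\quad x\in X(y,z),\quad (y,z)\in S(x). \tag{1}$$

Here $x\in\mathbb R^{n_1}$ may have both continuous and integer components, and $S(x)$ is the set of global minimizers of the lower-level problem

$$\min_{y,z}\ f(x,y,z)\quad\text{s.t.}\quad (y,z)\in\Xi(x), \tag{2}$$

where $Z\subseteq\mathbb Z^{n_3}$ and

$$\Xi(x):=\{(y,z)\in\mathbb R^{n_2}\times Z:\ g(x,y,z)\le0,\ h(x,y,z)=0\}.$$

We write $V(x)$ for the optimal value of (2) and $\mathcal F$ for the feasible set of (1).

A continuous convex lower level can be replaced by its Karush–Kuhn–Tucker (KKT) conditions under Slater's constraint qualification [7]. Li and Guo [14] extended this to the MIBLPP when $Z$ is finite and (2) is convex in $y$. They attach a KKT system to every $z\in Z$ and, under Slater-type and inf-compactness conditions, relate the global and local minimizers of the two problems. Similar enumerations underlie algorithms for the linear case [21,22]. Their size grows with $|Z|$, which is typically exponential in the input length, and they have no meaning for infinite $Z$.

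This growth is usually attributed to computational complexity. The linear integer problem is $\Sigma_2^p$-complete [10,20], so a compact mixed integer *linear* reformulation is unlikely; see, e.g., [13]. That argument does not apply to nonlinear reformulations. For jointly convex lower levels, the optimality certificate of Baes et al. [1] has only $2^{n_3}$ points. However, it requires a polyhedron to be lattice-free, which is again a condition on all integer points. We therefore ask whether the size of a reformulation must grow with $|Z|$, and whether a reformulation exists at all when $Z$ is infinite.

We answer both questions for rational polynomial data.

* If $z$ is bounded, or a weaker inf-compactness condition holds, there is an exact reformulation in which the number of added variables and constraints depends only on $n_1$, $n_2$ and the degree. It preserves global minimizers, and it preserves local minimizers when all lifts of a point are considered (Theorems 2 and 3). In the inf-compact case one coefficient may have to be irrational.
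* For bounded $z$ and fixed degree, it is built in polynomial time if $n_2$ is fixed or the lower level is linear-quadratic in the sense of Section 3.1 (Corollary 1). In general our size bound is exponential in the continuous dimensions.
* Without a compactness condition, the projections of bilevel feasible sets are exactly the effectively analytic sets, and deciding feasibility is $\Sigma^1_1$-complete (Theorem 5). So in general there is no single-level reformulation of any size.

For smooth, jointly convex data with $Z$ the integer points of a rational polytope, we also reduce the $|Z|$ KKT systems of [14] to $2^{n_3}$ (Theorem 4).

The tool is a characterization of the sets representable by mixed integer polynomial constraints (Theorem 1). Representability has been studied for linear [11], convex [15], linear bilevel [2] and continuous polynomial bilevel [5] problems. We are not aware of an earlier characterization in the mixed integer polynomial case.

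If all variables are integer and $Z$ is finite, a reformulation follows at once from the Davis–Putnam–Robinson–Matiyasevich theorem [16]. The difficulty lies in the continuous variables, about which that theorem says nothing. We combine it with two borrowed ideas: locating a point of a hyperplane arrangement in a single simplex [17], and storing a set in the digits of a real constant [4]. Our auxiliary integer variables are unbounded, and integer programming with quadratic constraints is undecidable in general [9]. The results thus concern existence and size, and we claim no faster algorithm.

Section 2 collects background material and proves the representability theorem. Section 3 constructs the reformulation, compares minimizers and shows its limits. Section 4 concludes.

**Notation:** $\mathbb N=\{0,1,\dots\}$, $\|\cdot\|$ is the maximum norm, and vector inequalities are componentwise. We abbreviate "recursively enumerable" to r.e.

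## 2. Preliminaries and preliminary results

**Definition 1.** A *system* is a finite list of polynomial equations and non-strict polynomial inequalities in real and integer variables. A subset of $\mathbb R^N$ is *representable* if it is the projection of the solution set of a system. It is *rationally representable* if the coefficients can be chosen rational. A *single-level reformulation* of (1) minimizes $F$ over a system whose solution set projects onto $\mathcal F$. A solution projecting to $w\in\mathcal F$ is a *lift* of $w$.

The next condition, which also appears in [14], is imposed here on the whole mixed integer problem (2).

**Definition 2** ([6, Hypothesis 6.5.1])**.** *Restricted inf-compactness* holds at $\bar x$ if $V(\bar x)$ is finite and there are a compact set $\Omega$ and $\epsilon>0$ such that (2) has a solution in $\Omega$ whenever $\|x-\bar x\|<\epsilon$ and $V(x)<V(\bar x)+\epsilon$.

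We use two classical theorems.

**(QE)** [3, Theorem 14.16]. There is an absolute constant $c\in\mathbb N$ with the following property. Consider $n$ existential real quantifiers followed by a Boolean combination of sign conditions on polynomials of degree at most $\Delta$, where $\Delta\ge2$. This formula is equivalent to a Boolean combination of sign conditions on finitely many polynomials of degree at most $\Delta^{c(n+1)}$ in the free variables. If the given coefficients are rational, the new ones are rational and computable. In particular, first-order sentences over $\mathbb R$ with rational coefficients are decidable.

**(DPRM)** [16]. Every r.e. subset of $\mathbb Z^n$ is the projection of the set of integer zeros of a polynomial with integer coefficients.

The degree bound in (QE) involves neither the number of polynomials nor the number of free variables.

**Lemma 1.** (i) *If $\mathcal U\subseteq\mathbb N^2$ is r.e., then $(e,m)\in\mathcal U$ is expressed by a system of quadratic constraints with integer coefficients and auxiliary integer variables.*

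(ii) *There is a fixed system of this kind, with one additional real coefficient $\alpha$, such that for every $\mathcal C\subseteq\mathbb N$ some value of $\alpha$ makes it express $m\in\mathcal C$.*

**Proof.** For (i), apply (DPRM) and introduce a variable for each intermediate product.

For (ii), let $\alpha=\sum_{i\in\mathcal C}2\cdot4^{-i-1}$. The fractional part of $4^m\alpha$ lies in $[1/2,2/3]$ if $m\in\mathcal C$, and in $[0,1/6]$ otherwise. Hence $m\in\mathcal C$ if and only if there are integers $b,j$ with $b=4^m$ and $3\le 6(\alpha b-j)\le4$. The relation $b=4^m$ is covered by (i). □

**Lemma 2.** *Let $\mathcal L\subset\mathbb Z^M$ be finite and contain the unit vectors. There is a finite set $\mathcal E$ of integer matrices with $M$ rows and linearly independent columns such that:*

(i) *every $v\in\mathbb R^M$ equals $E\xi$ for some $E\in\mathcal E$ and $\xi>0$;*

(ii) *for $E\in\mathcal E$, $a\in\mathcal L$ and $\xi\ge0$, the sign of $a^TE\xi$ depends on $\xi$ only through its support.*

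**Proof.** The rational polyhedral cones $\{v:\sigma_a a^Tv\ge0\ \forall a\in\mathcal L\}$, with $\sigma\in\{\pm1\}^{\mathcal L}$, cover $\mathbb R^M$. Choose finitely many integer generators for each. Let $\mathcal E$ consist of the matrices whose columns are linearly independent generators of one cone, including the matrix with no columns. Carathéodory's theorem gives (i). No row vector $a^TE$ has both a positive and a negative entry, which gives (ii). □

Let $\nu:\mathbb R^N\to\mathbb R^M$ be a polynomial map. A *$\nu$-cell* is a set

$$\{u:\ \operatorname{sign}(a^T\nu(u))=\sigma_a\ \ \forall a\in\mathcal L\},$$

where $\mathcal L\subset\mathbb Z^M$ is finite and $\sigma\in\{-1,0,1\}^{\mathcal L}$. The cell of this form that contains a point $u$ is the *$\mathcal L$-cell of $u$*. For $A,B\in\mathbb Z^{M\times M}$, put

$$\Pi(A,B):=\{u:\ \nu(u)=A\lambda+B\mu\ \text{ for some }\lambda>0\text{ and some }\mu\text{ with }\mu=0\text{ or }\mu>0\}.$$

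We encode a pair $(A,B)$ by one number. Write each entry as $a^+-a^-$ with $a^\pm\in\mathbb N$ and $a^+a^-=0$. Combine these $4M^2$ numbers one at a time by Cantor's pairing, which sends $(m,a)$ to the $m'$ with $2m'=(m+a)(m+a+1)+2a$. The result $\langle A,B\rangle\in\mathbb N$ is defined by $O(M^2)$ quadratic constraints, and $(A,B)$ can be computed from it and $M$.

For $\mathcal C\subseteq\mathbb N$ and $k\in\mathbb N$, consider the constraints

$$\begin{aligned}&\nu(u)=A\lambda+B\mu,\qquad A,B\in\mathbb Z^{M\times M},\qquad\langle A,B\rangle\in\mathcal C,\\ &\lambda_j\ge0,\quad\lambda_j\kappa_j=1,\quad\tau_k\le\mu_j\le\tau_0\qquad(j=1,\dots,M),\\ &\tau_0\ge0,\quad\tau_{i+1}=\tau_i^2\qquad(i=0,\dots,k-1).\end{aligned}\tag{3}$$

The matrices $A$ and $B$ are variables. By Lemma 1, (3) is a system. Apart from the evaluation of $\nu(u)$, it is quadratic and has $O(M^2+k)$ variables, constraints and nonzero coefficients. In every solution, $\lambda>0$, and $\mu=0$ or $\mu>0$ according as $\tau_0=0$ or $\tau_0>0$. Thus $u\in\Pi(A,B)$. The term $B\mu$ will be needed only for local minimizers.

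**Theorem 1.** *A set $T\subseteq\mathbb R^N$ is representable if and only if it is a countable union of $\nu$-cells for a single polynomial map $\nu$. It is rationally representable if and only if $\nu$ can be chosen rational and the family of cells r.e. In both cases $T$ is represented by (3) with $k=0$ and a suitable $\mathcal C$.*

**Proof.** Let $T$ be the projection of a system in $(u,v,\zeta)$, where $v$ is real and $\zeta$ is integer. An integrality condition on $u_i$ can be written as $u_i=\zeta_j$. Eliminate $v$ by (QE), keeping $\zeta$ free. This gives finitely many polynomials $\sum_\beta\zeta^\beta P_{i\beta}(u)$. Let $\nu$ list all the $P_{i\beta}$.

For each integer vector $\zeta$, these polynomials are integer combinations of the components of $\nu$. The corresponding part of $T$ is therefore a finite union of $\nu$-cells. For a rational system, $\nu$ is rational and these cells are computable from $\zeta$.

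Conversely, let $T$ be a countable union of $\nu$-cells. Let $\mathcal C$ be the set of codes $\langle A,0\rangle$ such that $\Pi(A,0)$ lies in one of them. In the rational case $\mathcal C$ is r.e. by (QE). Every solution of (3) has $u\in T$.

Now let $u$ lie in one of the cells. Let $\mathcal L$ consist of the vectors defining that cell and the unit vectors. Write $\nu(u)=E\xi$ as in Lemma 2(i), and pad $E$ with zero columns to a square matrix $A$. By Lemma 2(ii), $\Pi(A,0)$ lies in the $\mathcal L$-cell of $u$, so $\langle A,0\rangle\in\mathcal C$. We obtain a solution of (3) by padding $\xi$ with ones and taking $B=0$, $\mu=0$, $\tau_0=0$. □

In the rational case, Theorem 1 says that the representable sets are the r.e. unions of semialgebraic sets defined by rational polynomials *of bounded degree*. The number of polynomials defining each set is unrestricted, and this is what removes the dependence on $|Z|$ below.

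## 3. Single-level reformulation

Assumption 1 holds throughout this section, except in Theorem 4.

**Assumption 1.** The functions $F,f,g,h$ are polynomials with rational coefficients. The condition $x\in X(y,z)$ consists of finitely many rational polynomial inequalities and the integrality of some components of $x$. We take $Z=\mathbb Z^{n_3}$ and include all restrictions on $z$ in $g$. The integer $d\ge2$ bounds the degrees of all these polynomials in the variables $(x,y)$.

The degree in $z$ is arbitrary, so every finite set of integer points can be imposed through $g$. Two examples show that some control of $z$ is necessary.

**Example 1.** Let $X=[0,1]$ and $F=-y$, and let the lower-level problem be

$$\min\{y:\ z_2=xz_1,\ z_1\ge0,\ y\ge0,\ y\ge1-z_1,\ z\in\mathbb Z^2\}.$$

Its value is $0$ for rational $x$. For irrational $x$ its unique solution is $y=1$, $z=0$. The global minimizers of (1) are therefore the points $(x,1,0,0)$ with $x\in[0,1]$ irrational.

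By Baire's theorem this set is not a countable union of compact sets, whereas every projection of a closed set is. Hence no finite-dimensional problem with a closed feasible set and a continuous objective has global minimizers that project onto those of (1).

**Example 2.** Let $X=[0,1]$, and let the lower-level problem be

$$\min\{y^2+z_1^2(z_2-xz_1)^2+(1-z_3)/16:\ 0\le z_3\le1,\ z_1\ge z_3,\ z\in\mathbb Z^3\}.$$

For each allowed $z$ this is an unconstrained strongly convex problem in $y$, so the subproblems are as regular as [14] requires. The point $(y,z)=0$ is optimal if and only if $z_1|z_2-xz_1|\ge1/4$ for all integers $z_1\ge1$ and $z_2$.

This fails for rational $x$. It holds for every $x$ whose continued fraction is infinite with partial quotients in $\{1,2\}$ [12]. These $x$ thus form an uncountable set with empty interior, which is not a countable union of points and intervals. By Theorem 1, $\mathcal F$ is not representable.

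We exclude such behavior as follows.

**Assumption 2.** One of the following conditions holds.

**(C1)** For every $\rho>0$, the $z$-components of the real points $(x,y,z)$ with $\|x\|\le\rho$, $g\le0$, $h=0$ and $f\le\rho$ form a bounded set.

**(C2)** Restricted inf-compactness holds at $\bar x$ for every $(\bar x,\bar y,\bar z)\in\mathcal F$.

Condition (C1) holds in particular when the constraints bound $z$.

### 3.1. The reformulation

For $z'\in\mathbb Z^{n_3}$, define

$$I_{z'}:=\{(x,t):\ \exists y'\ \ g(x,y',z')\le0,\ h(x,y',z')=0,\ f(x,y',z')<t\}.$$

The set $\mathcal W:=\{(x,t):t\le V(x)\}$ is the complement of the union of all $I_{z'}$. Moreover,

$$(x,y,z)\in\mathcal F\iff x\in X(y,z),\quad(y,z)\in\Xi(x),\quad(x,f(x,y,z))\in\mathcal W. \tag{4}$$

We call the lower level *linear-quadratic* if, for each integer $z$, the functions $g,h$ are affine in $y$, the function $f$ is convex quadratic in $y$, and the constraint matrices and the Hessian in $y$ do not depend on $x$. Put $D:=2d$ in this case, and $D:=d^{c(n_2+1)}$ otherwise.

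**Lemma 3.** *Every $I_{z'}$ is a Boolean combination of sign conditions on finitely many rational polynomials of degree at most $D$ in $(x,t)$.*

**Proof.** The general case is (QE). In the linear-quadratic case, the subproblem for $z'$ reads

$$\gamma_0+\min\{y^TQy+\gamma^Ty:\ Ky\le\beta\}.$$

Here $Q\succeq0$ and $K$ are fixed rational matrices, and $\gamma_0,\gamma,\beta$ are polynomials in $x$ of degree at most $d$. Such a problem is infeasible, is unbounded, or has a KKT point. It is feasible exactly on a rational polyhedron of vectors $\beta$.

For each active set, the KKT conditions are linear in $\gamma$, $\beta$, $y$ and the multipliers. Fourier–Motzkin elimination shows that they are solvable on a rational polyhedron of parameters $(\gamma,\beta)$. Back substitution gives a rational piecewise affine solution there.

Thus rational linear inequalities split the parameter space into finitely many regions, on each of which the minimum is $+\infty$, $-\infty$, or a rational quadratic polynomial in $(\gamma,\beta)$. Comparing with $t-\gamma_0$ and substituting the polynomials in $x$ proves the claim. □

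From now on, $\nu(u)$ is the vector of all monomials of degree at most $D$ in $u=(x,t)$. Its length is

$$M=\binom{n_1+1+D}{D}\le\min\{(n_1+2)^D,\ (D+1)^{n_1+1}\},$$

and it is evaluated by $O(M)$ quadratic equations. We also fix

$$n:=n_1+n_2+2M,\qquad\delta:=(dD)^{c(n+1)},\qquad k:=\lceil\log_2(\delta+1)\rceil.$$

If (C1) holds, call a pair $(A,B)$ *admissible* when there is $R\in\mathbb N$ with the following property: no $(x,t)\in\Pi(A,B)$ and real $(y',z')$ satisfy

$$g(x,y',z')\le0,\quad h(x,y',z')=0,\quad f(x,y',z')<t,\quad\text{and}\quad\big(z'\in\mathbb Z^{n_3}\text{ or }\|z'\|>R\big). \tag{5}$$

If only (C2) holds, call $(A,B)$ admissible when $\Pi(A,B)\subseteq\mathcal W$. In both cases, admissibility implies $\Pi(A,B)\subseteq\mathcal W$. Let $\mathcal C$ be the set of codes of admissible pairs.

Only finitely many integer vectors $z'$ have $\|z'\|\le R$. For given $R$, the property involving (5) is therefore a first-order sentence over $\mathbb R$, and is decidable. Let the integer $e$ be a binary encoding of $(f,g,h,D)$. Then the relation "$m$ is the code of a pair that has this property for the data $e$ and some $R$" is r.e. in $(e,m)$.

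Under (C1), Lemma 1(i) thus expresses $\langle A,B\rangle\in\mathcal C$ by one fixed system in which $e$ appears as a constant. Under (C2) we use Lemma 1(ii). The reformulation is

$$\min\ F(x,y,z)\quad\text{s.t.}\quad x\in X(y,z),\quad(y,z)\in\Xi(x),\quad t=f(x,y,z),\quad\text{(3) with }u=(x,t). \tag{6}$$

**Lemma 4.** *Let Assumption 2 hold, let $\bar w=(\bar x,\bar y,\bar z)\in\mathcal F$, and put $\bar u=(\bar x,f(\bar w))$. There are an open box $U\ni\bar u$ and a finite set $\mathcal L\subset\mathbb Z^M$ containing the unit vectors such that:*

(i) *$U\cap\mathcal W$ contains the $\mathcal L$-cell of each of its points;*

(ii) *every pair with $\Pi(A,B)\subseteq U\cap\mathcal W$ is admissible.*

**Proof.** We first find a rational box $U$ and a number $R$ such that

$$U\cap\mathcal W=U\setminus\bigcup\{I_{z'}:\ z'\in\mathbb Z^{n_3},\ \|z'\|\le R\}. \tag{7}$$

Under (C1), take any bounded open rational box $U\ni\bar u$. There is $R$ such that every real $(y',z')$ satisfying the first three conditions in (5) for some $(x,t)\in U$ has $\|z'\|\le R$. This gives (7), and also (ii).

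If only (C2) holds, (ii) is true by definition. Take $\Omega$ and $\epsilon$ from Definition 2, and let $R$ bound $\|z\|$ on $\Omega$. Since $f(\bar w)=V(\bar x)$, we can choose $U$ so that $\|x-\bar x\|<\epsilon$ and $t<V(\bar x)+\epsilon$ on $U$. If $(x,t)\in U\setminus\mathcal W$, then $V(x)<t<V(\bar x)+\epsilon$. So (2) has a solution $(y',z')\in\Omega$, and $(x,t)\in I_{z'}$. This proves (7).

By Lemma 3, the right side of (7) is determined by the signs of finitely many rational polynomials of degree at most $D$. Clear denominators, and let $\mathcal L$ consist of their coefficient vectors and the unit vectors. Then (i) holds. □

### 3.2. Global and local minimizers

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

(i) *Problem (6) is a single-level reformulation of (1). In particular, the optimal values agree, and $\bar w\in\mathcal F$ is a global minimizer of (1) if and only if some, or equivalently every, lift of $\bar w$ is a global minimizer of (6).*

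(ii) *Besides the original constraints and $t=f(x,y,z)$, problem (6) has $O(M^2+k)$ additional variables and constraints, and these constraints have degree at most two. Their number is bounded in terms of $n_1$, $n_2$ and $d$ alone.*

(iii) *Under (C1), the additional constraints have integer coefficients. Under (C2), all but one of their coefficients are integers.*

**Proof.** A feasible point of (6) has $(x,t)\in\Pi(A,B)\subseteq\mathcal W$. Hence $(x,y,z)\in\mathcal F$ by (4).

Conversely, let $\bar w\in\mathcal F$, and take $\bar u,U,\mathcal L$ from Lemma 4. Write $\nu(\bar u)=E\xi$ with $\xi>0$ as in Lemma 2, and pad $E$ with zero columns to a square matrix $A$. By Lemma 2(ii), $\Pi(A,0)$ lies in the $\mathcal L$-cell of $\bar u$, which lies in $U\cap\mathcal W$. So $(A,0)$ is admissible. Padding $\xi$ with ones and taking $\mu=0$, $\tau_0=0$ gives a lift of $\bar w$.

The two problems have the same objective, so (i) follows. Parts (ii) and (iii) hold by construction. □

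As with Lagrange multipliers in [7,14], local optimality has to be tested at all lifts. No further assumption is needed, and $\mathcal F$ need not be closed.

**Theorem 3.** *Let Assumptions 1 and 2 hold. A point $\bar w\in\mathcal F$ is a local minimizer of (1) if and only if every lift of $\bar w$ is a local minimizer of (6).*

**Proof.** Necessity follows from Theorem 2(i) and the continuity of the projection. For sufficiency, suppose that $\bar w=(\bar x,\bar y,\bar z)$ is not a local minimizer. We construct a lift that is not a local minimizer of (6).

*Step 1: choice of the matrices.* Take $w^i\to\bar w$ in $\mathcal F$ with $F(w^i)<F(\bar w)$. Let $\bar u,U,\mathcal L$ be as in Lemma 4, and put $u^i=(x^i,f(w^i))$. After passing to a subsequence, the integer components of $w^i$ equal those of $\bar w$, we have $u^i\in U\cap\mathcal W$, and

$$\nu(u^i)=E\xi^i,\qquad\xi^i>0,$$

for one fixed $E\in\mathcal E$. The columns of $E$ are linearly independent, so $\xi^i\to\bar\xi\ge0$ and $\nu(\bar u)=E\bar\xi$.

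Let $A$ consist of the columns of $E$ with $\bar\xi_j>0$, and $B$ of the remaining columns. Pad both with zero columns. By Lemma 2(ii), each point of $\Pi(A,B)$ lies in the $\mathcal L$-cell of $\bar u$ (if $\mu=0$) or in that of $u^i$ (if $\mu>0$). By Lemma 4, $(A,B)$ is admissible. We fix all auxiliary integer variables at values that certify this.

*Step 2: a set of descent points.* Let $\Gamma\subseteq\mathbb R^n$ be the set of $q=(x,y,\lambda,\mu)$ such that the integer components of $x$ equal those of $\bar x$ and

$$\begin{gathered}x\in X(y,\bar z),\qquad(y,\bar z)\in\Xi(x),\qquad F(x,y,\bar z)<F(\bar w),\\ \nu(x,f(x,y,\bar z))=A\lambda+B\mu,\qquad\lambda>0,\qquad\mu>0.\end{gathered}$$

This set is defined by polynomials of degree at most $dD$. Let $\bar\lambda$ consist of the positive entries of $\bar\xi$, padded with ones. Then $\bar q=(\bar x,\bar y,\bar\lambda,0)$ is in the closure of $\Gamma$. Indeed, use $w^i$ and $\xi^i$, with the value $1$ in the padded entries of $\lambda$ and $1/i$ in those of $\mu$.

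*Step 3: a Łojasiewicz-type estimate.* Put

$$\Lambda:=\{(r,s):\ \exists q\in\Gamma\ \ \|q-\bar q\|\le r,\ \mu_j\ge s\ \forall j\},\qquad\psi(r):=\sup\{s:(r,s)\in\Lambda\}.$$

By Step 2, $0<\psi(r)\le r$ for all $r>0$. By (QE), membership in $\Lambda$ is determined by the signs of finitely many nonzero polynomials of degree at most $\delta$. Since $(r,\psi(r))$ is a boundary point of $\Lambda$, one of them vanishes there.

Divide each of these polynomials by the largest power of $s$ that divides it. This does not affect zeros with $s>0$. Each quotient has the form $P_0(r)+sP_1(r,s)$, where $P_0\ne0$ has degree at most $\delta$. There are $c_1,c_2>0$ such that all quotients satisfy $|P_0(r)|\ge c_1r^\delta$ for small $r>0$ and $|P_1|\le c_2$ on $[0,1]^2$. Consequently, for small $r>0$,

$$\psi(r)\ge(c_1/c_2)\,r^\delta>r^{\delta+1}\ge r^{2^k}.$$

*Step 4: conclusion.* By Step 3, for each small $r>0$ there is $q(r)\in\Gamma$ with $\|q(r)-\bar q\|\le r$ and $r^{2^k}\le\mu_j\le r$ for all $j$. Set $\tau_i=r^{2^i}$ and $\kappa_j=1/\lambda_j$. This gives a feasible point of (6) with objective value below $F(\bar w)$.

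As $r\to0$, these points converge to the lift of $\bar w$ with $\lambda=\bar\lambda$, $\mu=0$ and $\tau=0$. That lift is therefore not a local minimizer. □

**Corollary 1.** *Let Assumption 1 and (C1) hold, and let $d$ be fixed. If $n_2$ is fixed, or if the lower level is linear-quadratic, then (6) has polynomial encoding length and can be written down in polynomial time.*

**Proof.** In both cases $D$ is a constant, so $M$ and $k$ are polynomially bounded. The system from Lemma 1(i) is the same for all instances, and the length of $e$ is linear in the input length. □

Corollary 1 covers nonconvex polynomial integer lower levels of fixed degree with any number of continuous upper-level variables. It also covers mixed integer linear and convex quadratic lower levels whose costs and right-hand sides depend polynomially on $x$.

**Remark 1.** Under (C2), the real coefficient cannot be avoided. Let $K\subset\mathbb N$ be r.e. and undecidable. By (DPRM), there is a polynomial $P$ such that $a\in K$ if and only if $P(a,\omega)=0$ for some integer vector $\omega$. With $z=(s,a,\omega)$, take the lower-level problem

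$$\min\{y:\ y\ge1-s,\ 0\le s\le1,\ sP(a,\omega)=0,\ s\,(9(x-a)^2-1)\le0\},$$

and the upper-level constraints $x\in\mathbb N$, $y\ge1$. Near each integer $\bar x$ the lower-level problem is solvable and independent of $x$, so (C2) holds. The feasible values of $x$ form the set $\mathbb N\setminus K$, which is not r.e. By (QE), every rationally representable subset of $\mathbb N$ is r.e.

### 3.3. Smooth convex data

Theorem 1 also turns the certificate of [1] into finitely many constraints. This gives a result for data that are not polynomial.

**Theorem 4.** *Let $Z=P\cap\mathbb Z^{n_3}$ for a rational polytope $P$. For each $x$, let $f$ and the components of $g$ be differentiable and convex in $(y,z)$, and let $h$ be affine in $(y,z)$. Suppose that, for each $x$ and $z\in Z$, the subproblem in $y$ has a KKT point. Then $(y,z)\in S(x)$ can be expressed by $(y,z)\in\Xi(x)$, by $2^{n_3}$ KKT blocks as described below, and by $O(4^{n_3}n_3^2)$ rational quadratic constraints in auxiliary real and integer variables.*

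**Proof.** Put $m=2^{n_3}$. Block $i$, for $i=1,\dots,m$, states three things:

* $(y^i,\eta^i,\theta^i)$ is a KKT triple of the subproblem for $z^i$;
* $f(x,y,z)\le f(x,y^i,z^i)$;
* $s^i$ is the $z$-gradient of $f+(\eta^i)^Tg+(\theta^i)^Th$ at $(x,y^i,z^i)$.

Let $\Theta$ be the set of tuples $(s^i,z^i)_{i\le m}$ such that all $z^i\in Z$ and every $\zeta\in Z$ satisfies $(s^i)^T(\zeta-z^i)\ge0$ for some $i$. Once the $z^i$ are fixed, these conditions are linear in the $s^i$ with integer coefficients. Hence $\Theta$ is a finite union of cells for the map $(1,s^1,z^1,\dots,s^m,z^m)$. Theorem 1 represents it by $O(m^2n_3^2)$ rational quadratic constraints.

By convexity of the Lagrangian and the KKT conditions,

$$f(x,y',z')\ge f(x,y^i,z^i)+(s^i)^T(z'-z^i)\qquad\forall(y',z')\in\Xi(x).$$

So the blocks and membership in $\Theta$ imply that a feasible $(y,z)$ is optimal.

Conversely, let $(y,z)\in S(x)$. For each $\zeta\in Z$, choose a KKT triple and let $s^\zeta$ be its gradient. The convex set $C_\zeta=\{z'\in P:(s^\zeta)^T(z'-\zeta)<0\}$ does not contain $\zeta$. These finitely many sets therefore have no common integer point. By Doignon's theorem [8], some $m$ of them, with repetitions allowed, have no common integer point. The corresponding triples satisfy all the constraints. □

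### 3.4. Problems without compactness

Theorem 1 describes what a single level can express. We now give the corresponding description for two levels.

A set $T\subseteq\mathbb R^N$ is *effectively analytic*, or $\Sigma^1_1$, if there is an r.e. list of pairs $(O,\sigma)$ with the following property. Each $O$ is an open rational box and each $\sigma$ is a finite sequence of positive integers. A point $u$ is in $T$ if and only if it has a *witness*, that is, an infinite sequence of positive integers that extends no $\sigma$ listed with a box containing $u$.

We use three standard facts [18,19]. Projections of arithmetically definable subsets of Euclidean spaces are $\Sigma^1_1$. Some $\Sigma^1_1$ subset of $\mathbb R$ is not Borel. For $N=0$, deciding from an index of the list whether a witness exists is $\Sigma^1_1$-complete, and in particular not r.e.

**Theorem 5.** *A set $T\subseteq\mathbb R^N$ is a projection of the feasible set of an MIBLPP satisfying Assumption 1 if and only if it is effectively analytic. Deciding feasibility of such problems is $\Sigma^1_1$-complete. This holds already for $n_1=n_2=1$ and a lower level that is linear in $y$ and solvable for every $x$.*

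**Proof.** By (QE), a quantifier-free description of $I_{z'}$ can be computed from $z'$ and the data. Hence (4) is an arithmetical definition of $\mathcal F$, uniformly in the data. So its projections are $\Sigma^1_1$, and so is the feasibility problem.

Conversely, let $T$ be given by an r.e. list. Let $J_\sigma$ be the closure of the set of irrationals in $[0,1]$ whose continued fraction begins with $\sigma$. This is an interval with rational endpoints, and it contains no other irrationals. Let $\mathcal B$ be the r.e. family consisting of the following closed rational boxes:

* the boxes $K\times J_\sigma$, where $(O,\sigma)$ is listed and $K\subset O$ is a closed rational box;
* the boxes $K\times\{r\}$, where $K$ is any closed rational box and $r\in[0,1]$ is rational.

A point $x=(u,\xi)\in\mathbb R^N\times[0,1]$ lies in no member of $\mathcal B$ if and only if $\xi$ is irrational and its continued fraction is a witness for $u$.

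Write each box as $\{x:a\le\rho x\le b\}$ with integer vectors $a,b$ and an integer $\rho\ge1$. By (DPRM), there is a polynomial $P(a,b,\rho,\omega)$ that has an integer zero $\omega$ exactly when $(a,b,\rho)$ describes a member of $\mathcal B$. Treating the index of the list as a further variable in (DPRM), we can compute $P$ from that index. With $z=(s,a,b,\rho,\omega)$, take the lower-level problem

$$\min\{y:\ y\ge1-s,\ 0\le s\le1,\ sP=0,\ s(a-\rho x)\le0,\ s(\rho x-b)\le0\}.$$

It is always solvable. Its value is $0$ if $x$ lies in a member of $\mathcal B$, and $1$ otherwise. With the upper-level constraints $0\le\xi\le1$ and $y\ge1$, the projection of $\mathcal F$ onto $u$ is $T$. The case $N=0$ gives the hardness statement. □

Feasibility of a rational system is r.e., since one can enumerate the integer variables and apply (QE). By Theorem 5, no algorithm therefore transforms every polynomial MIBLPP into a rational single-level problem, even if only feasibility is to be preserved.

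## 4. Conclusions

For rational polynomial data, the size of a single-level reformulation need not grow with the number of lower-level integer points. Under (C1) or (C2), the number of added variables and constraints is bounded in terms of $n_1$, $n_2$ and the degree, and minimizers correspond as in Theorems 2 and 3. Without such a condition, two levels are strictly more expressive than one.

Our bound is polynomial only in the cases of Corollary 1. It remains open whether polynomial size is always possible for bounded $z$, a convex polynomial lower level in $y$, and arbitrarily many continuous variables.

## References

[1] M. Baes, T. Oertel, R. Weismantel, Duality for mixed-integer convex minimization, Math. Program. 158 (2016) 547–564.

[2] A. Basu, C.T. Ryan, S. Sankaranarayanan, Mixed-integer bilevel representability, Math. Program. 185 (2021) 163–197.

[3] S. Basu, R. Pollack, M.-F. Roy, Algorithms in Real Algebraic Geometry, second ed., Springer, 2006.

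[4] L. Blum, M. Shub, S. Smale, On a theory of computation and complexity over the real numbers, Bull. Amer. Math. Soc. 21 (1989) 1–46.

[5] J. Bolte, Q.-T. Le, E. Pauwels, S. Vaiter, Geometric and computational hardness of bilevel programming, arXiv:2407.12372.

[6] F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, 1983.

[7] S. Dempe, J. Dutta, Is bilevel programming a special case of a mathematical program with complementarity constraints? Math. Program. 131 (2012) 37–48.

[8] J.-P. Doignon, Convexity in cristallographical lattices, J. Geom. 3 (1973) 71–85.

[9] R.G. Jeroslow, There cannot be any algorithm for integer programming with quadratic constraints, Oper. Res. 21 (1973) 221–224.

[10] R.G. Jeroslow, The polynomial hierarchy and a simple model for competitive analysis, Math. Program. 32 (1985) 146–164.

[11] R.G. Jeroslow, J.K. Lowe, Modelling with integer variables, Math. Program. Stud. 22 (1984) 167–184.

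[12] A.Ya. Khinchin, Continued Fractions, University of Chicago Press, 1964.

[13] T. Lagos, D. Matsypura, An exact algorithm for mixed-integer bilevel stochastic problem, arXiv:2606.29344.

[14] C. Li, L. Guo, A single-level reformulation of mixed integer bilevel programming problems, Oper. Res. Lett. 45 (2017) 1–5.

[15] M. Lubin, J.P. Vielma, I. Zadik, Mixed-integer convex representability, Math. Oper. Res. 47 (2022) 720–749.

[16] Yu.V. Matiyasevich, Hilbert's Tenth Problem, MIT Press, 1993.

[17] S. Meiser, Point location in arrangements of hyperplanes, Inform. and Comput. 106 (1993) 286–303.

[18] Y.N. Moschovakis, Descriptive Set Theory, second ed., American Mathematical Society, 2009.

[19] H. Rogers, Theory of Recursive Functions and Effective Computability, McGraw-Hill, 1967.

[20] N. Sugishita, M. Carvalho, On the computational complexity of bilevel integer linear programming, arXiv:2607.15369.

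[21] D. Yue, J. Gao, B. Zeng, F. You, A projection-based reformulation and decomposition algorithm for global optimization of a class of mixed integer bilevel linear programs, J. Global Optim. 73 (2019) 27–57.

[22] B. Zeng, Y. An, Solving bilevel mixed integer program by reformulations and decomposition, Optimization Online, 2014.
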